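# The Price of a Fake Reviewer in Contextual Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner shows a set of $k$ items, all $k$ scores come from one reviewer, and that reviewer may be fake. In a $d$-dimensional linear bandit, one corrupted score can cost order $d$ regret. This suggests that a fake reviewer costs $kd$, and top-$k$ index policies such as C$^2$UCB do pay that much.

We show that the minimax cost is $k+d$, up to logarithmic factors, even if the adversary decides which rounds to attack after seeing the sets. Once $k\ge d$, the amplification of corruption by the dimension therefore disappears. The cost falls to $k+\sqrt{kd}$ if fake reviewers must arrive before the set is chosen, and to $\sqrt{kd}$ if they arrive at random. We prove matching lower bounds in all three cases. One algorithm attains the three costs simultaneously. It handles adaptively chosen contexts, matroid constraints, function classes of bounded eluder dimension, and an unknown level of model misspecification.

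## 1. Introduction

A recommender system usually displays several items and collects one visitor's reactions to all of them. Some visitors are bots, paid reviewers, or guests on somebody else's account. Bad feedback thus arrives a whole set at a time, and an attacker's natural budget is the number of visits it controls.

Yang, Sen and Sanghavi (2023) use these examples to motivate contextual combinatorial bandits with model misspecification. They assume that every expected score is within $\epsilon$ of a linear model, and obtain regret $\widetilde O(k\epsilon\sqrt d\,T)$ in addition to the well-specified regret. That assumption does not describe a few entirely unreliable reviewers. In their movie experiment, for instance, $k=30$, $d=16$, and the first 25 rounds come from an unrelated model. Such rounds can make $\epsilon$ of order one, and the guarantee is then vacuous.

This paper determines how much regret one fake reviewer can cause. The table gives the answer for linear scores, up to logarithmic factors.

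| Fake reviewer | $k$ times the single-arm price | Minimax price |
|---|---|---|
| *Random*: arrives by chance | $k\sqrt d$ | $\sqrt{kd}$ |
| *Scheduled*: sent before the set is chosen | $k\sqrt d$ | $k+\sqrt{kd}$ |
| *Reactive*: sent after the set is seen | $kd$ | $k+d$ |

A larger set gives each fake reviewer more scores to falsify, but it also lets the learner ask more questions at once. To hide a good direction from a single-arm learner, the adversary only has to attack the rounds that test this direction. A diverse set tests many directions together, so the adversary has to attack much more often.

Our **main contributions** are the following.

- **(Hardness)** We prove lower bounds for all three prices (Proposition 4.1). We also show that diversity is necessary. An algorithm that shows at most $\nu$ distinct feature vectors per set pays order $kd/\nu$ per reactive reviewer (Proposition 4.2).
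- **(Fixed Arms)** For a fixed arm set, we give a polynomial-time algorithm with price $\widetilde O(k+d)$ (Theorem 5.1).
- **(Arbitrary Contexts)** Our main result, Theorem 6.1, attains all three prices for arbitrary contexts and general function classes. It also recovers the $k\epsilon\sqrt d\,T$ misspecification term without knowing $\epsilon$.

## 2. Related Work

Linear contextual set selection was studied by Qin et al. (2014). Takemura et al. (2021a) identified the optimal rate $\widetilde\Theta(d\sqrt{kT}+dk)$ for honest feedback. Qin and Zhang (2026) treat general function classes under realizability. Yang et al. (2023) study the misspecified problem, building on Lattimore et al. (2020).

The closest results on corruption concern one arm per round. Against a reactive adversary with total corruption $C$, Bogunovic et al. (2021) prove an $\Omega(dC)$ lower bound and He et al. (2022) match it. Ye et al. (2023) extend the upper bound to eluder dimension. For a fixed action set and an adversary that moves first, Liu et al. (2024) obtain the factor $\sqrt d$. Chen et al. (2021) study random contamination.

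Golrezaei et al. (2021) count fake users in a ranking model without features. Kwon et al. (2022) and Mitra et al. (2022) consider adversarial users or agents with persistent identities, which our reviewers do not have. Qiao and Valiant (2018) showed that batches of size $k$ reduce contamination error in distribution estimation by $\sqrt k$. Our price for random reviewers is a bandit counterpart of that effect. To our knowledge, the joint dependence on $k$ and $d$ was not known in any of the three models.

We borrow several techniques:

- the hiding attack of Bogunovic et al. (2021) and the nearly orthogonal arms of Lattimore et al. (2020);
- volumetric spanners (Hazan and Karnin, 2016), computed by local search (Bhaskara et al., 2023);
- layered elimination (Auer, 2002), whose adaptivity to misspecification was shown by Takemura et al. (2021b);
- the eluder pigeonhole argument (Russo and Van Roy, 2013);
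- clipped tests (Huber, 1965), weighted voting (Littlestone and Warmuth, 1994), and subsampling against corruption (Lykouris et al., 2018).

The new ingredients are a rule that tests, within the current set, every disagreement on which a decision relies, and a bound on the number of tests when evidence is capped per reviewer.

## 3. Problem Setting

In round $t\le T$, the learner sees features $x_t(1),\dots,x_t(m)\in\mathcal X$ and a matroid on $[m]$ of rank at most $k$. Both may depend on the entire past. The learner shows a basis $S_t$ and receives one score for each of its arms. In the *top-$k$* case, every set of $k$ distinct arms is a basis.

Let $r_t(i,S)$ be the expected score that a genuine reviewer gives to arm $i$ when shown $S$. The regret, counted over all rounds, is
$$R(T)=\sum_{t=1}^T\Big(\max_{S}\sum_{i\in S}r_t(i,S)-\sum_{i\in S_t}r_t(i,S_t)\Big),$$
where the maximum is over the bases of round $t$.

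### 3.1. Score Model

**Assumption 3.1 (Genuine Scores).** Conditionally on everything up to the choice of $S_t$, the genuine scores are independent, lie in $[0,1]$, and have means $r_t(i,S_t)$. The learner knows a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$. Some $g^*\in\mathcal G$ satisfies $|r_t(i,S)-g^*(x_t(i))|\le\epsilon$ for all $t$, $S$ and $i\in S$.

A sequence $z_1,\dots,z_n$ is *$\gamma$-independent* if for each $j$ there are $g,g'\in\mathcal G$ with
$$|g(z_j)-g'(z_j)|>\gamma,\qquad \sum_{i<j}(g(z_i)-g'(z_i))^2\le\gamma^2 .$$

**Assumption 3.2 (Eluder Dimension).** The learner knows an integer $D\ge1$ that bounds the length of every $\gamma$-independent sequence, for all $\gamma\ge1/(kT)$.

**Example 1 (Linear Scores).** Let $g^*(x)=\theta_*^\top x$, with $x$ and $\theta_*$ in the unit ball of $\mathbb R^d$. One can take $D=O(d\log(2kT))$ (Russo and Van Roy, 2013).

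### 3.2. Fake Reviewers

A fake reviewer sees the set and the genuine scores, and replaces the scores by arbitrary values in $[0,1]$. The learner is never told who is fake. Each round proceeds in this order.

1. The adversary fixes the features, the matroid and the means. It may designate this round's reviewer as a **scheduled** fake, at most $N_{\rm s}$ times in total.
2. The learner chooses $S_t$ using fresh randomness.
3. The genuine scores are drawn. Independently, with probability $\alpha\le1/4$, the reviewer is a **random** fake. A scheduled or random fake now replaces the scores.
4. Having seen all of this, the adversary may send a **reactive** fake to replace the scores, at most $N_{\rm r}$ times in total.

## 4. The Hardness of Fake Reviewers

All instances in this section are linear and top-$k$, with fixed arms, $d\ge2$ and $\epsilon=0$.

### 4.1. Regret Lower Bound

**Proposition 4.1 (Lower Bounds).** *Let $1\le N\le T$ and $\Lambda=\log(20kT)$. There is a universal $c>0$ with the following property. For every algorithm and each case below, some instance with $m\le\max\{dk,40k^2T\}$ has $\mathbb E R(T)\ge c\min\{kT,X\}$.*

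1. *With only random fakes, at rate $\alpha$: $X=\sqrt{kd}\,\alpha T/\Lambda$.*
2. *With only $N$ scheduled fakes: $X=(k+\sqrt{kd}/\Lambda)N$.*
3. *With only $N$ reactive fakes: $X=(k+d)N$.*

**Proof Sketch:** Hide a direction with advantage $\gamma$ among many nearly orthogonal ones. A set that misses it carries a signal of Euclidean length about $\gamma\sqrt{k/d}$. An $\alpha$ fraction of fake reviewers can erase a signal of length about $\alpha$, which permits regret $k\gamma\approx\alpha\sqrt{kd}$ per round. The reactive bound follows from the next proposition. Appendix A has the proofs.

### 4.2. Failure from Not Diversifying

**Proposition 4.2 (Cost of Low Diversity).** *Take $k$ copies of each coordinate vector $e_1,\dots,e_d$ as the arms. Suppose an algorithm never shows more than $\nu$ distinct feature vectors in one set. Then for some $\theta_*$, $N$ reactive fakes can force*
$$\mathbb E R(T)\ge\tfrac1{22}\min\{kT,\;kdN/\nu\}.$$

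**Remark 4.3.** Number the copies consecutively. Consider a policy that gives equal indices to equal features and plays the top $k$, breaking ties by arm number. It has $\nu=1$ and pays $kd$, whatever estimator or bonus it uses. This includes C$^2$UCB and MC$^2$UCB. Likewise, if the only feasible sets are the $d$ bundles of identical copies, every algorithm pays $kd$. The matroid assumption therefore cannot simply be removed.

## 5. Fixed Arms

We begin with the linear top-$k$ problem with fixed arms, $\epsilon=\alpha=0$, and a known bound $N\ge N_{\rm s}+N_{\rm r}$. A *spanner* of an arm set $A$ is a subset $P\subseteq A$ such that every $x\in A$ can be written as $\sum_{z\in P}c_z(x)z$ with $\|c(x)\|_2\le1$. A spanner of size at most $3d$ can be found in polynomial time (Appendix B).

**Algorithm 1.** Maintain accepted arms $I$, initially empty, and undecided arms $A$, initially all arms. In phase $\ell=1,2,\dots$, put $\gamma=2^{-\ell}$ and $k'=k-|I|$, and do the following.

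1. Compute a spanner $P$ of $A$. A *sweep* obtains one score $y_z$ for every $z\in P$ in $\lceil|P|/k'\rceil$ rounds. Each of these rounds shows $I$ and $k'$ arms of $A$.
2. Run $n_\ell=\lceil72\ell^2\gamma^{-2}\log(2mT/\delta)+12\ell N/\gamma\rceil$ sweeps.
3. For each $x\in A$, clip each sweep's value of $\sum_zc_z(x)y_z$ to $[-\ell-1,\ell+1]$. Average these values to estimate the mean of $x$.
4. Let $a$ be the $k'$-th largest estimate. Move arms with estimate above $a+2\gamma$ to $I$, and discard those below $a-2\gamma$.

**Theorem 5.1 (Regret of Algorithm 1).** *With probability at least $1-\delta$,*
$$R(T)=\widetilde O\big(\sqrt{k(k+d)T}+(k+d)N\big).$$

**Theorem 5.1 Proof Intuition:** A sweep estimates every undecided arm and costs $O((k+d)\gamma)$ regret. A fake reviewer spoils only one sweep, so about $N/\gamma$ extra sweeps outweigh all the fakes.

## 6. Arbitrary Contexts

Changing contexts make repeated sweeps impossible. If contexts reveal one new direction at a time, spending whole sets to verify each direction again costs $kdN$. The learner must verify with a few slots and fill the others from predictions that are not yet verified. These predictions, in turn, may be wrong only rarely.

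### 6.1. Algorithm

Let $\mathcal G$ be finite. The algorithm receives a regret budget $B$ and sets
$$q=\lceil k/D\rceil,\qquad p=\frac{k}{qD},\qquad b=\sqrt{\log(eT)},\qquad L=\max\{0,\lfloor\log_2(kT/B)\rfloor\}.$$
Level $\ell\in[L]$ has parameters
$$\gamma_\ell=2^{-\ell},\qquad \rho_\ell=\sqrt q\,\gamma_\ell,\qquad M_\ell=\frac{B}{k\gamma_\ell},\qquad \lambda_\ell=\frac1{16(\rho_\ell+b)^2}.$$
It keeps a set of *survivors* $\mathcal G_\ell$, initially $\mathcal G$, and a distribution $w_\ell$ on them, initially uniform.

**Disputes.** During a round, level $\ell$ builds a list $Q_\ell$ of features, possibly with repetitions. An arm with feature $x$ is *disputed* if some $g,g'\in\mathcal G_\ell$ satisfy
$$|g(x)-g'(x)|>\gamma_\ell\quad\text{and}\quad\sum_{z\in Q_\ell}(g(z)-g'(z))^2<\rho_\ell^2.\tag{1}$$
We call $(g,g')$ a *witness*. Some entries of the list are shown to the reviewer, and these are called *probes*.

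**Comparisons.** Let $z_1,\dots,z_n$ be the final list, let $P\subseteq[n]$ index its probes, and let $y_j$ be the score of probe $j$. For $g,g'\in\mathcal G$, put $a_j=g(z_j)-g'(z_j)$. For $j=1,\dots,n$ in order, let $\omega_j$ be the largest number in $[0,1]$ with $\sum_{i\le j}\omega_ia_i^2\le\rho_\ell^2$. Define the *evidence* $v$, its observed part $s^2$, and the *margin* $Z$ by
$$v(g,g')=\sum_{j\le n}\omega_ja_j^2=\min\Big\{\rho_\ell^2,\sum_{j\le n}a_j^2\Big\},\qquad s^2=\sum_{j\in P}\omega_ja_j^2,$$
$$Z(g,g')=\operatorname{clip}_{s^2+bs}\Big(\sum_{j\in P}\omega_j\big[(y_j-g'(z_j))^2-(y_j-g(z_j))^2\big]\Big).\tag{2}$$
Here $s\ge0$, and $\operatorname{clip}_u$ projects onto $[-u,u]$. The weights and the clipping limit the influence of any one reviewer. Note that $Z(g,g')=-Z(g',g)$ and $|Z|\le s(\rho_\ell+b)\le\rho_\ell(\rho_\ell+b)$.

**Algorithm 2.** In each round, do the following.

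1. Set $S=\emptyset$ and empty every list $Q_\ell$. Let $\hat g_\ell(x)$ be a median of $g(x)$ under $g\sim w_\ell$.
2. Until $S$ is a basis, fill one slot as follows. Let $A$ contain the arms $i\notin S$ for which $S\cup\{i\}$ is independent in the matroid. For $\ell=1,\dots,L$:
   - **(a)** While $A$ contains an arm disputed at level $\ell$, append the feature of one such arm to $Q_\ell$ and toss a fresh coin with heads probability $p$. On heads, mark this entry as a probe, add the arm to $S$, and move to the next slot.
   - **(b)** Remove from $A$ every arm whose $\hat g_\ell$-value is more than $2\gamma_\ell$ below the largest in $A$.

   If no level fills the slot, add any arm of $A$ to $S$.
3. Show $S$. At each level, multiply $w_\ell(g)$ by $1+\lambda_\ell\sum_{g'}w_\ell(g')Z(g,g')$, simultaneously for all $g$.
4. At each level, while some $g,g'\in\mathcal G_\ell$ have cumulative evidence above $M_\ell\rho_\ell^2$ and cumulative margin $\sum_tZ_t(g,g')\ge0$, remove $g'$. Then condition $w_\ell$ on the survivors.

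Step 3 keeps the weights positive, and it preserves their sum by antisymmetry. Step 4 leaves at least one survivor. Afterwards, any two survivors have cumulative evidence at most $M_\ell\rho_\ell^2$.

### 6.2. Regret Analysis

Let $\iota=\log(6|\mathcal G|kT/\delta)$ for $\delta\in(0,1)$, and define
$$\Psi=\underbrace{\sqrt{kDT\iota}+(k+D)\iota}_{\text{learning}}+\underbrace{\sqrt{kD}\,\alpha T}_{\text{random}}+\underbrace{(k+\sqrt{kD})N_{\rm s}}_{\text{scheduled}}+\underbrace{(k+D)N_{\rm r}}_{\text{reactive}}.$$

**Theorem 6.1 (Regret of Algorithm 2).** *Suppose Assumptions 3.1 and 3.2 hold and $B\ge2000\,b\Psi$. Then with probability at least $1-\delta$,*
$$R(T)\le456(L+1)B+802\,k\epsilon\sqrt D\,T .$$

The algorithm needs neither $\epsilon$ nor the proportions of the three kinds of fake reviewer.

**Corollary 6.2 (Linear Scores).** *For Example 1, run Algorithm 2 on a $1/(kT)$-net of the unit ball with $B=2000\,b\Psi$. With probability at least $1-\delta$,*
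$$R(T)=\widetilde O\Big(d\sqrt{kT}+dk+k\epsilon\sqrt d\,T+\sqrt{kd}\,\alpha T+(k+\sqrt{kd})N_{\rm s}+(k+d)N_{\rm r}\Big).$$

The first two terms are the known rate for honest feedback. The third matches the lower bound of Yang et al. (2023) for large arm sets. The last three match Proposition 4.1, up to logarithmic factors and the trivial cap $kT$.

**Corollary 6.3 (Nonlinear Set Rewards).** *In the top-$k$ case, let the reward of a set be a symmetric, coordinatewise nondecreasing function of its $k$ expected scores that is $C$-Lipschitz in $\ell_1$. Then the bound of Theorem 6.1, multiplied by $C$, holds for this reward.*

This covers the probabilistic coverage reward $1-\prod_{i\in S}(1-r_i)$, with $C=1$.

**Theorem 6.1 Proof Intuition:** A prediction is used only when no candidate is disputed. If the median is then wrong, half of the weight has full evidence against $g^*$ in that same round, and $g^*$ gains weight on average. This limits the rounds with an error to $4M_\ell$, with no further factor of $D$. A separate packing argument limits the probes to $O(kM_\ell)$. Each affected slot costs $O(\gamma_\ell)$, so each level costs $O(B)$.

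**Remark 6.4 (Limitations).** Algorithm 2 runs in time polynomial in $|\mathcal G|$, which is exponential in $d$ for the linear net. Whether Corollary 6.2 can be attained in polynomial time is left open. Some prior bound on reactive corruption is necessary already for $k=1$ (He et al., 2022). We do not settle whether prior bounds on $\alpha$ and $N_{\rm s}$ are needed.

## A. Proof of Section 4

### A.1. Proof of Proposition 4.2

Assume $N\ge1$. Let $\theta_*=e_J$ for a uniform $J\in[d]$, and let genuine scores be noiseless. The adversary reports all zeros in the first $N$ rounds in which $e_J$ is shown. Compare this with a *null run*, in which the learner uses the same randomness and always receives zeros. The null run is independent of $J$.

Put $n=\min\{T,\lceil dN/(8\nu)\rceil\}$. The first $n$ sets of the two runs agree unless $e_J$ appears in more than $N$ of the first $n-1$ null sets. The expected number of these appearances is at most $(n-1)\nu/d\le N/8$. By Markov's inequality, the runs differ with probability at most $1/8$.

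The first $n$ null sets have expected total value $kn/d\le kn/2$, while the optimum is $kn$. The expected regret is therefore at least
$$kn-\frac{kn}2-\frac{kn}8=\frac{3kn}8\ge\frac3{64}\min\{kT,kdN/\nu\}.$$
Some value of $J$ attains this average. ∎

### A.2. Proof of Proposition 4.1

**Reactive fakes.** Apply Proposition 4.2 with $\nu=\min\{k,d\}$, which places no restriction on the algorithm. Then $kd/\nu=\max\{k,d\}$.

**Random fakes.** Assume $\alpha>0$ and let $K=20kT$, so that $\Lambda=\log K$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^{d-1}$ with
$$|u_i^\top u_j|\le\sqrt{4\Lambda/(d-1)}\qquad(i\ne j).$$
Indeed, for normalized random sign vectors each pair fails with probability at most $2/K^2$, by Hoeffding's inequality.

Take $k$ copies of each vector $(1,\pm u_i)/\sqrt2$ as the arms. Draw $J\in[K]$ and $\sigma\in\{\pm1\}$ independently and uniformly, and set
$$\theta_*=\sqrt2\,\big(\tfrac12,\ \sigma\gamma u_J\big),\qquad\gamma=\min\Big\{\frac12,\ \frac{\alpha\sqrt{d-1}}{12\sqrt k\,\Lambda}\Big\}.$$
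Then $\|\theta_*\|_2\le1$. Genuine scores are Bernoulli, and the best set has value $k(1/2+\gamma)$.

Consider a set with no arm of index $J$. Its means are $1/2+a_i$, where $\|a\|_2^2\le\alpha^2/(32\Lambda)$. Let $\mathsf P$ be its genuine score law and $\mathsf U$ the uniform law on $\{0,1\}^k$. We have
$$\frac{\mathsf P(y)}{\mathsf U(y)}=\prod_i\big(1+2a_i(2y_i-1)\big)\le e^{W},\qquad W=2\sum_ia_i(2y_i-1).$$
Under $\mathsf P$, the mean of $W$ is $4\|a\|_2^2\le\alpha/2$. Hoeffding's inequality gives
$$\kappa:=\sum_y\big((1-\alpha)\mathsf P(y)-\mathsf U(y)\big)_+\le\mathsf P(W>\alpha)\le e^{-\alpha^2/(32\|a\|_2^2)}\le\frac1K.$$

Let fake reviewers draw from $\mathsf F=(\mathsf U-(1-\alpha)\mathsf P)_+/(\alpha+\kappa)$, which is a probability distribution. The positive part of $(1-\alpha)\mathsf P+\alpha\mathsf F-\mathsf U$ has mass $\kappa$. So the observed scores are within total variation distance $1/K$ of uniform.

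Couple the interaction, round by round, with a null run that receives uniform bits and is independent of $(J,\sigma)$. The null run shows index $J$ with probability at most $kT/K$. Hence the runs differ with probability at most $(kT+T)/K\le1/10$.

By symmetry in $\sigma$, the null sets have expected total value $kT/2$. The total values of the two runs never differ by more than $2k\gamma T$. The expected regret is therefore at least $0.8\,k\gamma T$, which proves the first claim.

**Scheduled fakes.** The adversary can imitate random fakes of rate $\alpha=N/(10T)$ by tossing their coins itself, stopping if its budget runs out. By Markov's inequality, it needs more than $N$ fakes with probability at most $1/10$. The preceding argument then gives expected regret at least $0.6\,k\gamma T$.

Separately, on the instance of Section A.1, reporting zeros in the first $N$ rounds gives expected regret at least $kN/2$. The larger of these two bounds proves the second claim. ∎

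## B. Proof of Section 5

**Spanners.** If $|A|\le3d$, take $P=A$. Otherwise work in the span of $A$. Start from $3d$ distinct arms that span it, and let $V=\sum_{z\in P}zz^\top$.

Every $z\in P$ has $\|z\|_{V^{-1}}\le1$. Since $\sum_{z\in P}\|z\|^2_{V^{-1}}\le d$, some $z\in P$ has $\|z\|^2_{V^{-1}}\le1/3$. If some $x\in A$ has $\|x\|_{V^{-1}}>1$, replace this $z$ by $x$. The swap multiplies $\det V$ by
$$(1+\|x\|^2_{V^{-1}})(1-\|z\|^2_{V^{-1}})+(x^\top V^{-1}z)^2>4/3 .$$
The number of swaps is thus polynomial in the input bit length. At termination, $c_z(x)=z^\top V^{-1}x$ represents $x$ and satisfies $\|c(x)\|_2=\|x\|_{V^{-1}}\le1$.

**Proof of Theorem 5.1.** Fix a completed phase and an arm $x\in A$. With genuine scores, a sweep's unclipped value has mean $\theta_*^\top x\in[0,1]$. It deviates from this mean by more than $u$ with probability at most $2e^{-2u^2}$. The error of the estimate has three sources.

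- Clipping changes the mean by at most $\int_\ell^\infty2e^{-2u^2}du\le\gamma/3$.
- The clipped values lie in an interval of length at most $4\ell$. By Hoeffding's inequality, their genuine average is within $\gamma/3$ of its mean, except with probability $\delta/(mT)$.
- Fake reviewers change at most $N$ sweeps, which moves the average by at most $4\ell N/n_\ell\le\gamma/3$.

So with probability at least $1-\delta$, all estimates in all completed phases are accurate to within their $\gamma$. On this event, $a$ is within $\gamma$ of the $k'$-th largest true mean in $A$. Newly accepted arms lie strictly above that mean, and discarded arms lie strictly below it.

By induction, some optimal set contains $I$ and is contained in $I\cup A$. We also have $1\le k'\le|A|$, and the means in $A$ differ by at most $12\cdot2^{-\ell}$ during phase $\ell$.

A sweep uses at most $3d+k$ slots outside $I$. For every $\ell_0\ge0$, it follows that
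$$R(T)\le\sum_{\ell\le\ell_0}12\cdot2^{-\ell}(3d+k)n_\ell+12kT\,2^{-\ell_0}.$$
Taking the smallest $\ell_0\ge0$ with $2^{-\ell_0}\le\sqrt{(k+d)/(kT)}$ proves the theorem. ∎

## C. Proof of Section 6

Until Section C.3, we fix one level and drop its subscript. We write $Q_t,P_t,v_t,Z_t$ for its quantities in round $t$, and $w_t$ for its weights at the start of that round. The parameters satisfy
$$pqD=k,\qquad qD\le k+D,\qquad M\ge\iota\ge1,\qquad\gamma\ge B/(kT)\ge1/(kT).$$

Let $\mathbb E_t$ condition on everything up to and including step 1 of the protocol in round $t$. In particular, it conditions on whether the round has a scheduled fake. Each list entry and its weight $\omega_j$ are determined before that entry's coin is tossed. Since lists have bounded length (Lemma C.2), summing over entries gives
$$\mathbb E_t|P_t|=p\,\mathbb E_t|Q_t|,\qquad\mathbb E_ts^2=p\,\mathbb E_tv_t(g,g')\quad\text{for every pair }g,g'.\tag{3}$$

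We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Suppose $X_t\in[0,a]$ is determined by the end of round $t$. Then each of the following holds for all $n\le T$, with probability at least $1-e^{-\iota}$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mathbb E_tX_t+a\iota,\qquad\sum_{t\le n}\mathbb E_tX_t\le2\sum_{t\le n}X_t+2a\iota.\tag{4}$$
These follow from Ville's inequality and the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

### C.1. Counting Probes

The *mass* of a pair $(g,g')$ on a list is the sum of $(g(z)-g'(z))^2$ over the list's entries.

**Lemma C.1 (after Russo and Van Roy, 2013).** *Let $n$ be a positive integer. Suppose each entry of a list has a pair that differs there by more than $\gamma$ and has mass at most $n\gamma^2$ on the earlier entries. Then the list has at most $nD$ entries.*

*Proof.* Distribute the entries, in order, among $n$ sublists. For each new entry, its pair has mass at most $\gamma^2$ on some sublist, and we append the entry there. Every sublist is then $\gamma$-independent, so it has at most $D$ entries. ∎

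**Lemma C.2.** *Whatever scores are reported, $|Q_t|\le qD$ and $\sum_t|Q_t|\le12qDM$. With probability at least $1-2e^{-\iota}$,*
$$\sum_t\mathbb E_t|P_t|\le26kM,\qquad\sum_t|P_t|\le53kM.\tag{5}$$

*Proof.* The first bound follows from (1) and Lemma C.1. It also shows that step 2(a) terminates.

For the second bound, create $K=\lceil2M\rceil\le3M$ empty bins. We process the rounds in order, and each round contributes entries to only one bin. For an entry of $Q_t$, call a bin *heavy* if the entry's witness has mass at least $\rho^2$ on the bin's contents from earlier rounds.

The rounds assigned to a heavy bin contribute at least $\rho^2$ to the witness's cumulative evidence. This is because $\sum_i\min\{\rho^2,m_i\}\ge\min\{\rho^2,\sum_im_i\}$ for nonnegative $m_i$. Different bins use disjoint rounds. Both members of the witness are survivors, so their cumulative evidence is at most $M\rho^2$. Hence each entry has at most $M\le K/2$ heavy bins.

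By averaging, some bin is not heavy for at least half of the entries of $Q_t$. Append these entries to that bin, in their original order. The witness of each appended entry has mass less than $\rho^2$ on the bin's older contents. By (1), it also has mass less than $\rho^2$ on the earlier entries from round $t$.

Lemma C.1 with $n=2q$ now bounds every bin by $2qD$ entries. The bins hold at least half of all entries, so $\sum_t|Q_t|\le2\cdot3M\cdot2qD$.

Finally, apply the second inequality of (4) to $p|Q_t|\le k$. With (3), this gives $\sum_t\mathbb E_t|P_t|\le24kM+2k\iota\le26kM$. Applying the first inequality of (4) to $|P_t|\le k$ gives the remaining bound. ∎

### C.2. The True Model Gains Weight

Let $Z'_t$ be the margin (2) computed from the scores as they stand before any reactive fake acts.

**Lemma C.3.** *For every $g\in\mathcal G$,*
$$\mathbb E_tZ'_t(g^*,g)\ge\frac p4\,\mathbb E_tv_t(g^*,g)-h_t,\qquad\mathbb E_tZ'_t(g^*,g)^2\le(\rho+b)^2p\,\mathbb E_tv_t(g^*,g),$$
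*where*
$$h_t=12\epsilon^2\,\mathbb E_t|P_t|+\frac3T+3\alpha^2b^2+\mathbb I\{t\text{ is scheduled}\}\big(2p\rho^2+b\rho\sqrt p\big).$$

*Proof.* The second inequality follows from $|Z'_t|\le s(\rho+b)$ and (3).

Suppose first that the round is scheduled. By (3), $\mathbb E_ts^2\le p\rho^2$. Since $Z'_t\ge-s^2-bs$, Jensen's inequality gives $\mathbb E_tZ'_t\ge-p\rho^2-b\rho\sqrt p$. This implies the claim because $v_t\le\rho^2$.

Otherwise, condition also on all the learner's coins in the round. With genuine scores, the expression inside the clip in (2) equals
$$s^2+2\sum_{j\in P_t}\omega_ja_j\big(y_j-g^*(z_j)\big).$$
Let $W=2\sum_{j\in P_t}\omega_ja_j(y_j-\mathbb Ey_j)$. Since $\sum_{j\in P_t}\omega_j^2a_j^2\le s^2$, Cauchy–Schwarz shows that the displayed expression is at least $s^2-2s\epsilon\sqrt{|P_t|}+W$. Its clipped value is therefore at least
$$s^2-2s\epsilon\sqrt{|P_t|}+\min\{W,bs\}.$$

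The variable $W$ is centered, and Hoeffding's inequality gives $\Pr(W>us)\le e^{-u^2/2}$. Thus
$$\mathbb E\min\{W,bs\}\ge-s\int_b^\infty e^{-u^2/2}\,du\ge-s/\sqrt T .$$

A random fake arrives with probability $\alpha\le1/4$, and its margin is at least $-s^2-bs$. Put $u=2\epsilon\sqrt{|P_t|}+T^{-1/2}+\alpha b$. The conditional mean of $Z'_t$ is then at least
$$(1-2\alpha)s^2-su\ge\frac{s^2}4-u^2\ge\frac{s^2}4-12\epsilon^2|P_t|-\frac3T-3\alpha^2b^2 .$$
Averaging over the learner's coins and using (3) finishes the proof. ∎

Call the level *valid* if $\gamma\ge100\epsilon\sqrt D$. Define
$$\tau=\frac{pM\rho^2}{16}=\frac{B\gamma}{16D}.$$

**Lemma C.4.** *Suppose the level is valid. Then $\iota/\lambda\le\tau$. Moreover, let $\mu_t$ be distributions on $\mathcal G$, each determined before round $t$, and put*
$$Y_t=\sum_g\mu_t(g)Z_t(g^*,g),\qquad U_t=\sum_g\mu_t(g)v_t(g^*,g).$$
*Outside an event of probability at most $2e^{-\iota}$, the bounds (5) imply that for all $n\le T$,*
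$$\frac1\lambda\sum_{t\le n}\log(1+\lambda Y_t)\ge\tau\Big(\frac{\sum_{t\le n}U_t}{M\rho^2}-1\Big).\tag{6}$$

*Proof.* Define $Y'_t$ in the same way from $Z'_t$. Both $|\lambda Y_t|$ and $|\lambda Y'_t|$ are at most $1/16$. On this range, $(1+x)^{-1}\le1-x+2x^2$. Lemma C.3, Jensen's inequality and the choice of $\lambda$ give
$$\mathbb E_t\frac1{1+\lambda Y'_t}\le\exp\Big(-\lambda\big(\tfrac p8\,\mathbb E_tU_t-h_t\big)\Big).$$
By Ville's inequality, except with probability $e^{-\iota}$, for all $n$,
$$\frac1\lambda\sum_{t\le n}\log(1+\lambda Y'_t)\ge\frac p8\sum_{t\le n}\mathbb E_tU_t-\sum_{t\le n}h_t-\frac\iota\lambda .$$

By (4), except with a further probability $e^{-\iota}$, we have $\sum_{t\le n}\mathbb E_tU_t\ge\frac12\sum_{t\le n}U_t-\frac12\rho^2\iota$ for all $n$. Next, $Y_t\ne Y'_t$ in at most $N_{\rm r}$ rounds. Each such round changes the left side by at most $2|Y_t-Y'_t|\le4\rho(\rho+b)$. Using (5), we obtain
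$$\frac1\lambda\sum_{t\le n}\log(1+\lambda Y_t)\ge\frac p{16}\sum_{t\le n}U_t-H,$$
where
$$H=312\epsilon^2kM+3+3\alpha^2b^2T+(2p\rho^2+b\rho\sqrt p)N_{\rm s}+4\rho(\rho+b)N_{\rm r}+34(\rho^2+b^2)\iota .$$

Since $\iota/\lambda\le H$, both claims follow once we show $H\le\tau$. Substituting $\rho^2=q\gamma^2$, $pqD=k$, $qD\le k+D$ and $1/\gamma\le kT/B$ gives
$$\begin{aligned}\frac{DH}\gamma&\le312B\frac{\epsilon^2D}{\gamma^2}+\frac{kDT}B\big(37b^2\iota+3\alpha^2b^2T\big)\\&\qquad+(2k+b\sqrt{kD})N_{\rm s}+8b(k+D)N_{\rm r}+34(k+D)\iota\\&\le0.0312B+\frac{37b^2\Psi^2}B+34b\Psi\;<\;\frac B{16}.\end{aligned}$$
The last line uses validity and $B\ge2000\,b\Psi$. ∎

Say that the level *errs* on a slot if it executes step 2(b) while some arm in $A$ has $|\hat g(x)-g^*(x)|>\gamma$.

**Lemma C.5.** *Suppose the level is valid. With probability at least $1-6|\mathcal G|e^{-\iota}$, the bounds (5) hold, $g^*$ always survives, and at most $4M$ rounds contain a slot on which the level errs.*

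*Proof.* Apply Lemma C.2. Then apply Lemma C.4 to each constant point mass on $\mathcal G$ and to $\mu_t=w_t$. The total failure probability is at most $(2|\mathcal G|+4)e^{-\iota}\le6|\mathcal G|e^{-\iota}$.

Suppose the cumulative evidence of $(g^*,g)$ exceeds $M\rho^2$. Then (6) and $\log(1+x)\le x$ show that the cumulative margin of $g^*$ over $g$ is positive. So step 4 never removes $g^*$.

Now take $\mu_t=w_t$. Step 3 multiplies the weight of $g^*$ by $1+\lambda Y_t$, and conditioning on the survivors cannot decrease it. This weight starts at $1/|\mathcal G|$ and never exceeds $1$. Hence
$$\frac1\lambda\sum_t\log(1+\lambda Y_t)\le\frac{\log|\mathcal G|}\lambda\le\tau,$$
and (6) gives $\sum_tU_t\le2M\rho^2$.

Suppose the level errs in round $t$ at feature $x$. Because $\hat g(x)$ is a median, survivors of total weight at least $1/2$ satisfy $|g(x)-g^*(x)|>\gamma$. The arm is undisputed when step 2(b) is executed. So each such pair $(g^*,g)$ already has mass at least $\rho^2$ on the current list. The list only grows during the round, which gives $v_t(g^*,g)=\rho^2$ and $U_t\ge\rho^2/2$. There are therefore at most $4M$ such rounds. ∎

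### C.3. Proof of Theorem 6.1

The valid levels are $1,\dots,\ell^*$ for some $\ell^*\in\{0,\dots,L\}$. Since $L\le kT$, the conclusions of Lemma C.5 hold at all of them with probability at least $1-\delta$. We work on this event. With the convention $\gamma_0=1$, the definitions of $L$ and $\ell^*$ give
$$\gamma_{\ell^*}\le\max\{2B/(kT),\ 200\epsilon\sqrt D\}.$$

**Reduction to slots.** The *gap* of a slot is the largest $g^*$-value among its initial candidates minus the $g^*$-value of the arm chosen. Let $o_1,o_2,\dots$ be a basis of maximum $g^*$-value, listed in decreasing order of value.

When slot $j$ is filled, $|S|=j-1$. By the matroid augmentation property, one of $o_1,\dots,o_j$ is a candidate. The best candidate thus has value at least that of $o_j$. Consequently, the regret measured with $g^*$ is at most the sum $\Gamma$ of all gaps. Assumption 3.1 then gives
$$R(T)\le\Gamma+2k\epsilon T.\tag{7}$$

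**The gap of one slot.** Suppose a slot passes step 2(b) at levels $1,\dots,\ell$ without an error. By induction, its best initial candidate remains in $A$, and every remaining arm has gap at most $4\gamma_\ell$. This also holds for $\ell=0$, since gaps are at most $2$.

Charge the slot to the first valid level that either fills it with a probe or errs on it. A slot charged to level $\ell$ has gap at most $4\gamma_{\ell-1}=8\gamma_\ell$. An uncharged slot has gap at most $4\gamma_{\ell^*}$, because later levels choose only among the remaining arms.

**Summation.** By Lemma C.5, level $\ell$ is charged for at most $53kM_\ell+4kM_\ell$ slots. Their gaps total at most $8\gamma_\ell\cdot57kM_\ell=456B$. Therefore
$$\Gamma\le456LB+4kT\gamma_{\ell^*}\le456LB+8B+800\,k\epsilon\sqrt D\,T .$$
Together with (7), this proves the theorem. ∎

### C.4. Proofs of the Corollaries

**Corollary 6.2.** The net can be chosen with $\log|\mathcal G|\le d\log(3kT)$, and $D=O(d\log(2kT))$ by Example 1. Replacing $\theta_*$ by its nearest net point increases $\epsilon$ by at most $1/(kT)$. Theorem 6.1 then gives the stated bound with an additional term $\widetilde O(d^2)$. If $d^2\le kT$, then $d^2\le d\sqrt{kT}$ and this term is absorbed. Otherwise $R(T)\le kT\le d\sqrt{kT}$ holds trivially. ∎

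**Corollary 6.3.** Let $\bar g$ be $g^*$ clipped to $[0,1]$. It is within $\epsilon$ of every expected score, so evaluating set rewards with $\bar g$ changes the regret by at most $2Ck\epsilon T$.

The sorted $g^*$-values of the top $k$ arms dominate those of any other set coordinatewise. Clipping preserves this order and does not increase differences. By symmetry and monotonicity, the top $k$ arms are optimal under $\bar g$. By the Lipschitz property, the regret under $\bar g$ is at most $C\Gamma$. The total regret is thus at most $C(\Gamma+2k\epsilon T)$, which was bounded in Section C.3. ∎
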